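\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\opt}{\pi^{\mathrm{opt}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\begin{center}
\textbf{Efficient inference for prioritized treatment regimes with a vanishing holdout}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A sequential multiple assignment randomized trial is often used both to estimate a treatment regime and to report its mean outcomes. For prioritized outcomes, Duke et al.\ (2024) obtain a normal limit by giving half of the subjects to each task, assuming consistent $Q$-functions and an isolated optimum. We construct a procedure that selects the training size from the data and returns one fitted regime, together with a confidence ellipsoid for its mean outcomes. Its pivot satisfies a normal approximation bound that is uniform over learning algorithms, with no consistency, uniqueness, margin or stability condition. When the fits converge, at any rate, the same procedure trains on $n-o_P(n)$ subjects and has the variance of an oracle that evaluates the limiting regime on all $n$. This doubles the training sample and halves the variance. If the fitted score has mean squared error $\varepsilon_n$, the holdout is of order $n\varepsilon_n+\sqrt n$, up to an arbitrarily slowly growing factor. A minimax lower bound shows that no method can be efficient with a holdout of order $n\varepsilon_n$ unless $\varepsilon_n=o(n^{-1/2})$.
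\end{abstract}

\section{Introduction}
Before a treatment regime is adopted, clinicians need to know how it will affect each outcome that matters to patients. Usually a single sequential multiple assignment randomized trial (SMART) must supply both the regime and this assessment. Duke et al.\ (2024) study outcomes that are ranked by importance. They define an optimal regime through clinical thresholds and estimate it by regression. Their main inferential result, Theorem 4.1, states that an augmented inverse probability weighted estimator (AIPWE) computed on one half of the trial is asymptotically normal about the value of the regime fitted on the other half. Thus half of the subjects are lost to each task. It is hard to avoid the split by the usual argument that a nearly optimal regime has nearly optimal value: an outcome that is not being maximized responds to estimation error at first order (see Li et al., 2024).

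One alternative is to rotate the training and evaluation samples. Cross-validation has a normal limit under convergence or stability conditions (Hubbard et al., 2016; Bayle et al., 2020; Fava, 2025), and Fava (2026) treats nonconvergent scores under a locality condition. The basic estimand is then an average over several fits. Online estimators use variance stabilization to obtain normality under weak conditions (Luedtke and van der Laan, 2016; Whitehouse et al., 2026). They too estimate an average over a sequence of regimes, which is close to the optimal value when regret is small.

The closest approach is the cram method of Jia et al.\ (2024), which does evaluate a single final policy. It writes the value as a telescoping sum and estimates each increment on the subjects not yet used. Its normal limit requires the policies fitted at sample sizes $m-1$ and $m$ to differ by $O(m^{-1-\delta})$ for some $\delta>0$. Even a rule that compares a uniform covariate with its sample mean changes by order $m^{-1}$.

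Our approach combines the telescoping idea with variance stabilization, and with variance spending as in Fisher (1998) and Hadad et al.\ (2021). Each subject is evaluated with a function chosen from earlier data. These functions have covariance close to a multiple of the identity, which gives normality. They are also steered so that their sum is \emph{exactly} a matrix multiple of the score of one fitted regime, which identifies the estimand. A new fit is adopted only if this can be done within a variance budget. To our knowledge, this is the first procedure that is valid for arbitrary learners and also, under consistency alone, uses asymptotically the whole sample for both fitting and evaluating a single regime.

In Section 2, we review the framework. Section 3 describes the procedure. Section 4 contains the main theorem and the lower bound, and Section 5 discusses limitations. All proofs are in the Supplemental Materials, which follow the discussion.

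\section{Setup and notation}
We observe i.i.d.\ trajectories $\mathcal T_1,\ldots,\mathcal T_n$ with law $P$ from a $K$-stage SMART. A trajectory consists of histories $H^k$ and treatments $A^k$, $k=1,\ldots,K$, and outcomes $Y\in\mathbb R^p$ listed in order of priority. For a feasible regime $\pi\in\Pi$, let $V(\pi)\in\mathbb R^p$ be its mean outcome and let $V(h,\pi)$ be its mean outcome given $H^1=h$.

Given dissimilarities $d_\ell$ and thresholds $\delta_\ell$, put
\[
\rho_\ell(h,\pi)=d_\ell\Big\{\sup_{\pi'\in\Pi}V_\ell(h,\pi'),V_\ell(h,\pi)\Big\},\qquad
\xi_\ell(h)=\{\pi:\rho_\ell(h,\pi)\le\delta_\ell\}.
\]
Let $\iota(h)$ be the largest $\iota$ for which $\bigcap_{\ell\le\iota}\xi_\ell(h)$ is nonempty. The prioritized regime $\opt$ of Duke et al.\ maximizes $V_{\tau(h)}(h,\cdot)$ over this intersection, where $\tau(h)=\iota(h)+1$ if $\iota(h)<p$ and $\tau(h)=1$ otherwise. Their \emph{plug-in estimator} applies the same rule to estimated $Q$-functions.

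For a regime $\pi$ and bounded working models $q^k$ with values in $\mathbb R^p$, define $w^0=1$ and
\[
w^k=\prod_{l\le k}\frac{1\{A^l=\pi^l(H^l)\}}{P(A^l\mid H^l)},\qquad
\varphi=w^KY+\sum_{k=1}^K(w^{k-1}-w^k)\,q^k(H^k).
\]
We call $\varphi$ the \emph{score}; its sample mean is the AIPWE. With known randomization probabilities, $P\varphi=V(\pi)$ for any working models. The score is \emph{efficient} when $q^k$ is the true stage-$k$ $Q$-function of $\pi$, evaluated at the recommended treatment (Tsiatis et al., 2020).

A \emph{learner} is any measurable rule that produces a regime $\widehat\pi_m$ and working models $\widehat q_m$ from the first $m$ trajectories, for each $m$. Its score is $\varphi_m$. The operators $P$ and $\Cov$ integrate over a new trajectory with fitted functions held fixed, whereas $\E$ and $\Pr$ refer to the sample. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Pn_n$ for the empirical measure.

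\section{Estimation}
\subsection{Candidate regimes}
Choose a pilot size $1\le m_0\le n/16$ and a budget $\eta\in[n^{-1/4},1/16]$. For large $n$, one possibility is $m_0=\lceil\sqrt n\rceil$ and $\eta=1/\log n$. Define
\[
m_j=n-\lceil 3n/2^{j+1}\rceil\quad(j\ge1),\qquad k_j=n-m_j,\qquad b_j=\lceil\eta k_j\rceil\quad(j\ge0),
\]
and let $J$ be the largest $j$ with $k_j\ge\sqrt n/\eta$. For $0\le j\le J$ put $t_j=m_j+b_j$, and set $t_{J+1}=n$, $r_j=n-t_j$ and $n_j=t_{j+1}-t_j$. Then $m_1=\lfloor n/4\rfloor$, and $t_j\le m_{j+1}$ for $j\le J$.

The $j$th candidate is $f_j=\varphi_{m_j}$. Subjects $m_j+1,\ldots,t_j$ form \emph{block $j$}, which is used to estimate covariances. Write $\Pn^{(j)}$ and $\Cov_j$ for the empirical mean and covariance on this block, and put $S_j=\Cov_j(f_j)$.

\subsection{Updating the evaluation function}
After step $j$ we hold an adopted score $\psi_j\in\{f_0,\ldots,f_j\}$, an invertible matrix $C_j$, a scalar $s_j\ge1$, and a function $g_j$ that will be applied to subjects $t_j+1,\ldots,t_{j+1}$. With $U_j=\sum_{i<j}n_ig_i$, we maintain the identity of functions
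\begin{equation}\label{inv}
U_j+r_jg_j=C_j\psi_j .
\end{equation}
In words, if we never update again, the evaluation functions will sum to $C_j\psi_j$.

Start with $\psi_0=f_0$, $g_0=S_0^{-1/2}f_0$, $C_0=r_0S_0^{-1/2}$ and $s_0=1$. (If $S_0$ is singular, report the confidence set $\mathbb R^p$ and define the other outputs arbitrarily.) At step $j=1,\ldots,J$, regress $U_j$ on the new candidate:
\[
B=\Cov_j(U_j,f_j)S_j^{-1},\qquad W=(U_j-Bf_j)/r_j,\qquad \Omega=\Cov_j(W).
\]
The remaining subjects must cancel the residual $W$. We therefore propose
\begin{equation}\label{prop}
s^2=\max(1,\|\Omega\|),\quad G=(s^2I-\Omega)^{1/2}S_j^{-1/2},\quad g=Gf_j-W,\quad C=B+r_jG .
\end{equation}
By construction, $U_j+r_jg=Cf_j$ and $\Cov_j(g)=s^2I$. Accept the proposal if
\begin{itemize}
\item[(R1)] $S_j$ and $C$ are invertible;
\item[(R2)] $\sum_{i<j}n_i(s_i^2-1)+r_j(s^2-1)\le\eta n$; and
\item[(R3)] either $j=1$, or both $\|C_{j-1}^{-1}C-I\|\le j^{-2}$ and $\Pn^{(j)}|f_j-\psi_{j-1}|\le j^{-2}$.
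\end{itemize}
On acceptance, set $(\psi_j,C_j,s_j,g_j)=(f_j,C,s,g)$. Otherwise carry forward the values from step $j-1$. Either way, (\ref{inv}) is preserved. We regard step $0$ as accepted.

Let $M=m_j$ for the last accepted $j$. We report the regime $\widehat\pi_M$ and
\[
\widehat V=C_J^{-1}\sum_{j=0}^J\ \sum_{i=t_j+1}^{t_{j+1}}g_j(\mathcal T_i),\qquad
\widehat\Sigma=nr_0(C_J^\T C_J)^{-1}.
\]
The procedure needs $O(\log n)$ fits. Identity (\ref{inv}) gives $\sum_jn_jPg_j=C_JV(\widehat\pi_M)$, so that
\begin{equation}\label{pivot}
Z:=r_0^{-1/2}C_J\{\widehat V-V(\widehat\pi_M)\}
=r_0^{-1/2}\sum_{j=0}^J\ \sum_{i=t_j+1}^{t_{j+1}}\{g_j(\mathcal T_i)-Pg_j\}.
\end{equation}
The right side is a sum of martingale differences, although $M$ is known only at the end.

\section{Inference for the value of an estimated regime}
The law $P$ and the learner may change with $n$, provided that $p$ and the constants $L,\lambda>0$ below stay fixed. We use two assumptions.
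\begin{itemize}
\item[(B1)] \emph{Bounded scores.} Causal consistency and sequential ignorability hold. The randomization probabilities are known and bounded away from zero on feasible treatments, and $Y$ and the working models are bounded, so that $|\varphi_m|\le L$.
\item[(B2)] \emph{Convergent scores.} There is a nonrandom function $\varphi_\infty$ with $|\varphi_\infty|\le L$ and $\Sigma=\Cov(\varphi_\infty)\succeq2\lambda I$ such that $\max_{m_0\le m\le n}\E P|\varphi_m-\varphi_\infty|^2\to0$.
\end{itemize}
We measure degeneracy by
\[
\kappa_n=\Pr\{\Cov(f_0)\not\succeq\lambda I\ \mbox{ or }\ \Cov(f_1)\not\succeq\lambda I\}.
\]
Under (B2), $\kappa_n\to0$. If $\Cov(Y\mid H^K,A^K)\succeq\lambda I$, then $\kappa_n=0$ for every learner, because $P(w^K)^2\ge1$. Assumption (B2) involves no rate, and the limit need not be optimal or correctly modeled.

In comparing with Theorem 4.1 of Duke et al., we take their contrast vector to have unit length and their $\Sigma$ to be the covariance of the augmented score. The printed length $p^{-1/2}$ and the unaugmented covariance do not standardize the AIPWE. We also include the margin condition (A5) from their list, since at a threshold tie an arbitrarily small error can change the regime and its covariance.

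\begin{lem}\label{source}
Fix $P$, and assume (B1) and conditions (A0)--(A5) of Duke et al. Then their plug-in estimator satisfies (B2), for some $\lambda>0$ and every $m_0\to\infty$, with $\varphi_\infty$ the efficient score of $\opt$.
\end{lem}

Let $\Phi_p$ be the standard normal law on $\mathbb R^p$. The following is our main result.

\begin{thm}\label{main}
Assume (B1).
\begin{itemize}
\item[(i)] There is a constant $c$, depending only on $(p,L,\lambda)$, such that for every $P$ and every learner,
\[
\sup_{\mathcal A\ \mathrm{convex}}|\Pr(Z\in\mathcal A)-\Phi_p(\mathcal A)|\le c(\eta^{1/5}+\kappa_n).
\]
With probability at least $1-\kappa_n-cn^{-1/2}$, we have $M\ge\lfloor n/4\rfloor$ and $\|\widehat\Sigma\|\le c$.
\item[(ii)] If (B2) holds, $\eta\to0$ and $m_0/n\to0$, then $M/n\to_p1$, $P|\varphi_M-\varphi_\infty|\to_p0$, $\widehat\Sigma-\Sigma\to_p0$, and
\begin{equation}\label{eff}
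\widehat V-V(\widehat\pi_M)=(\Pn_n-P)\varphi_\infty+o_P(n^{-1/2}).
\end{equation}
\item[(iii)] If, in addition to the conditions in (ii), $\E P|\varphi_m-\varphi_\infty|^2\le\varepsilon_n$ for all $\lfloor n/4\rfloor\le m\le n$, then
\[
n-M=O_P\{(n\varepsilon_n+\sqrt n)/\eta\}.
\]
The procedure does not use $\varepsilon_n$.
\end{itemize}
\end{thm}

By (i), the ellipsoid
\[
\{\nu:n(\widehat V-\nu)^\T\widehat\Sigma^{-1}(\widehat V-\nu)\le\chi^2_{p,1-\alpha}\}
\]
covers $V(\widehat\pi_M)$ with probability within $c(\eta^{1/5}+\kappa_n)$ of $1-\alpha$. If $\kappa_n\to0$, its diameter is $O_P(n^{-1/2})$, even when the learner never settles down. In the setting of Lemma \ref{source}, part (ii) replaces the training size $n/2$ by $n-o_P(n)$ and the asymptotic covariance $2\Sigma/n$ by $\Sigma/n$. The latter is the efficiency bound for evaluating $\opt$ on all $n$ subjects when that regime is specified in advance.

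For sufficiently stable learners, the same ellipsoid covers the value of the full-sample fit. Define
\[
D(m,m')=\E\{P|\varphi_m-\varphi_{m'}|^2+|V(\widehat\pi_m)-V(\widehat\pi_{m'})|\}.
\]
Two regimes have the same weights $w^k$ along any trajectory on which their recommendations agree. Hence $D$ is at most a constant times the sum of the expected probability of disagreement and the mean squared distance between the working models. With $J_*=\lfloor\log_2\sqrt n\rfloor$, put
\[
e_j=D(m_{j-1},m_j)\quad(2\le j\le J_*),\qquad e_{J_*+1}=D(m_{J_*},n),\qquad \Gamma_n=\sum_{j=2}^{J_*+1}2^je_j .
\]

\begin{cor}\label{full}
Under the conditions of Theorem \ref{main}(ii), if $\Gamma_n=o(\eta)$, then (\ref{eff}) holds with $V(\widehat\pi_n)$ in place of $V(\widehat\pi_M)$.
\end{cor}

For unaugmented scores, the stability rate of Jia et al.\ gives $\Gamma_n=O(n^{-\delta}\log n)$. The corollary also applies when $D(m,m')\le a_n\{(m'-m)/n\}^{1/2}$ for $m_1\le m<m'\le n$ and $a_n=o(\eta n^{-1/4})$. This allows a single subject to change the fit by nearly $n^{-3/4}$.

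\subsection{The size of the holdout}
We next show that a holdout of the size in Theorem \ref{main}(iii) cannot be avoided, even for the plug-in estimator with uniformly consistent $Q$-functions and for the outcome of highest priority. Gastpar et al.\ (2023) and Luo and Barber (2024) give related limits on estimating prediction error. Our proof uses a prior that stays uncertain in a direction selected from the data, an idea that appears in Elder (2016). We interpret $\varepsilon/0$ as $\infty$.

\begin{thm}\label{lower}
Take finitely many integers $0\le k_j'<n$ and numbers $\varepsilon_j>0$ with $\varepsilon=\sum_j\varepsilon_j\le1$. There are a family $\mathcal P$ of one-stage trials with $p=2$, and estimators $\widehat Q_m$, whose plug-in prioritized regimes have the following properties.
\begin{itemize}
\item[(i)] Assumption (B1) holds with $L=8$. The efficient score $\varphi_\infty$ of $\opt$ is the same function throughout $\mathcal P$, with mean zero and covariance $2I$. The separation and margin conditions in (A2) and (A5) of Duke et al.\ hold.
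\item[(ii)] For all $m<m'\le n$, we have $\sup|\widehat Q_m-Q|\le\varepsilon$ and $P|\varphi_m-\varphi_\infty|^2\le\varepsilon$, and the same bounds hold at $m'$. Moreover, $D(m,m')\le\sum_j\varepsilon_j1\{m<n-k_j'\le m'\}$.
\item[(iii)] For a numerical constant $c_0>0$ and every estimator $T$ based on all $n$ trajectories,
\[
\sup_{P\in\mathcal P}\Pr\bigg[|T-V_1(\widehat\pi_n)|\ge c_0\Big\{\sum_j\min(\varepsilon_j^2,\varepsilon_j/k_j')\Big\}^{1/2}\bigg]\ge\frac1{10}.
\]
\end{itemize}
\end{thm}

Say that a value can be estimated \emph{efficiently} over a class if some estimator has the expansion (\ref{eff}), centered at that value, along every sequence of laws and learners in the class. The estimator may depend on the learner but not on $P$.

\begin{cor}\label{sharp}
Consider sequences satisfying (B1) and (B2) with $m_0=\lceil\sqrt n\rceil$, $p=2$, $L\ge8$ and $\lambda\le1$.
\begin{itemize}
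\item[(i)] Let $\varepsilon_n\to0$ and $0\le k\le n/2$, where $k$ may depend on $n$. Over the class with $D(m,m')\le\varepsilon_n$ for all $m,m'\ge m_1$, the value $V(\widehat\pi_{n-k})$ can be estimated efficiently if and only if
\[
n\varepsilon_n/(k+\sqrt n)\to0 .
\]
\item[(ii)] Let $\sum_j\varepsilon_{n,j}\to0$. Over the class with $e_j\le\varepsilon_{n,j}$ for $2\le j\le J_*+1$, the value $V(\widehat\pi_n)$ can be estimated efficiently if and only if $\sum_j2^j\varepsilon_{n,j}\to0$.
\end{itemize}
The sufficiency statements hold for all $p$, $L$ and $\lambda$.
\end{cor}

Thus no holdout is needed when $\varepsilon_n=o(n^{-1/2})$. When $\varepsilon_n$ is at least of order $n^{-1/2}$, the holdout must be of larger order than $n\varepsilon_n$. The learner used to prove this does not change after sample size $n-k$, so the bound also applies to any data-dependent training size $M\ge n-k$. In this range, Theorem \ref{main}(iii) is therefore optimal up to the factor $1/\eta$, which may diverge as slowly as we wish.

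\section{Discussion}
We have shown that, when the learner converges, asymptotically the whole trial can be used both to fit and to evaluate a prioritized regime, by a method that stays valid when it does not converge. The gain has two costs. Because training subjects also enter the evaluation, coverage is marginal, as for cross-validation and the cram method; a half split gives coverage conditional on its training sample. Also, for a nonconvergent learner we guarantee only a training size of $\lfloor n/4\rfloor$ and a root-$n$ diameter, and a half split may then have better constants.

Several questions remain. We have not optimized the exponent $1/5$ or studied the procedure at moderate sample sizes. The learner behind Corollary \ref{sharp}(ii) depends on the order of the subjects, and a weaker condition may suffice for permutation-invariant learners. Finally, Jia et al.\ allow adaptively collected data and random limiting policies, which our efficiency result does not cover.

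\appendix
\section{Supplemental Materials}
We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on $(p,L,\lambda)$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. Let $\mathcal F_t=\sigma(\mathcal T_1,\ldots,\mathcal T_t)$, and define the seminorms $\|f\|_j=\|\Cov_j(f)\|^{1/2}$ and $\|f\|_P=\|\Cov(f)\|^{1/2}$. The schedule satisfies
\begin{equation}\label{sched}
r_j\asymp n2^{-j},\qquad b_j\asymp\eta n2^{-j}\quad(0\le j\le J),\qquad 2^J\asymp\eta\sqrt n,\qquad \sum_{j\le J}b_j^{-1/2}\lesssim n^{-1/4}.
\end{equation}

\subsection{Two auxiliary results}
\begin{lem}\label{cov}
Let $F\in\mathbb R^d$ satisfy $|F|\le\Lambda$ and have covariance $S$. Let $\widehat S$ be the empirical covariance of $b$ independent copies. There is a random variable $\Delta\ge0$ with $\E\Delta^2\le16d\Lambda^2/b$ such that
\[
|(a^\T\widehat Sa)^{1/2}-(a^\T Sa)^{1/2}|\le\Delta|a|\qquad\mbox{for all }a\in\mathbb R^d.
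\]
\end{lem}
\begin{proof}
Write $X=F-PF=S^{1/2}\widetilde X$, using a pseudoinverse if necessary, so that $P|\widetilde X|^2\le d$ and $|X|\le2\Lambda$. Then $\widehat S-S=S^{1/2}\Theta$, where
\[
\Theta=(\Pn_b-P)(\widetilde XX^\T)-(\Pn_b\widetilde X)(\Pn_bX)^\T .
\]
Each term has expected squared Frobenius norm at most $4d\Lambda^2/b$. With $\Delta=\|\Theta\|$, we have $|a^\T(\widehat S-S)a|\le\Delta(a^\T Sa)^{1/2}|a|$. Divide by the sum of the two square roots; if that sum is zero, the claim is trivial.
\end{proof}

The next lemma is Lindeberg's argument with the variance completion of Dvoretzky (1972). We use the fact that the $\upsilon$-neighborhood of the boundary of a convex set has $\Phi_p$-measure at most $c_p\upsilon$ (Bhattacharya and Ranga Rao, 1976, Section 3).

\begin{lem}\label{clt}
Let $X_i\in\mathbb R^p$ be finitely many martingale differences with $|X_i|\le\beta$, and let $\Psi$ be the sum of their conditional covariances. For $\theta,\upsilon\in(0,1]$,
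\[
\sup_{\mathcal A\ \mathrm{convex}}\Big|\Pr\Big(\sum_iX_i\in\mathcal A\Big)-\Phi_p(\mathcal A)\Big|
\lesssim\frac{\beta}{\upsilon^3}+\upsilon+\theta+\frac{\theta^2}{\upsilon^4}+\Pr(\|\Psi-I\|>\theta).
\]
\end{lem}
\begin{proof}
Replace $X_i$ by zero from the first index at which the accumulated conditional covariance fails to be $\preceq(1+\theta)I$. This rule is predictable. Let $\Psi_i$ be the accumulated covariance of the modified sequence. Append a conditionally Gaussian vector that brings the total to $(1+\theta)I$, and call the resulting sum $X^*$.

Let $\mathcal N\sim\Phi_p$ be independent of everything else. For a smooth function $u$, let $u_i(x)$ be the mean over $\mathcal N$ of $u[x+\{(1+\theta)I-\Psi_i\}^{1/2}\mathcal N]$. This function is known before $X_i$ is observed. Compare $X_i$ in $u_i$ with a Gaussian vector having the same conditional covariance. By Taylor expansion, the error is $\lesssim\|u'''\|_\infty\beta\,\E\,\mathrm{tr}(\Psi_i-\Psi_{i-1})$. Summing over $i$ gives
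\[
|\E u(X^*)-\E u(\sqrt{1+\theta}\,\mathcal N)|\lesssim\beta\|u'''\|_\infty .
\]
On $\{\|\Psi-I\|\le\theta\}$ no term is replaced, and the appended vector has covariance $\preceq2\theta I$. Its length then exceeds $\upsilon$ with probability $\lesssim\theta^2/\upsilon^4$. Take $u$ to be the indicator of the outer or inner $2\upsilon$-parallel set of $\mathcal A$, mollified at radius $\upsilon$, so that $\|u'''\|_\infty\lesssim\upsilon^{-3}$. The boundary bound, and the $O(\theta)$ total variation distance between the laws of $\mathcal N$ and $\sqrt{1+\theta}\,\mathcal N$, complete the proof.
\end{proof}

\subsection{Proof of Lemma \ref{source}}
Let $F_\pi=w^KY$ be the unaugmented score of $\pi$. We use the following parts of the assumptions of Duke et al.
\begin{itemize}
\item By (A1) and (A2), the $d_\ell$ are continuous metrics, and the estimated $Q$-functions are consistent uniformly over histories and regimes.
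\item By (A2), for each $h$ and $\epsilon>0$ there is $b>0$ such that $V_{\tau(h)}(h,\pi)\le V_{\tau(h)}(h,\opt)-b$ whenever $P(|F_\pi-F_{\opt}|^2\mid H^1=h)>\epsilon$.
\item By (A5), $\rho_\ell(h,\opt)\ne\delta_\ell$ for all $\ell$ and almost every $h$.
\end{itemize}
Fix such an $h$. The second property makes $\opt$ a maximizer of $V_{\tau(h)}(h,\cdot)$ over all of $\Pi$. Hence $\opt\in\xi_{\tau(h)}(h)$, which forces $\iota(h)=p$ and $\tau(h)=1$. All regrets of $\opt$ are then strictly below their thresholds.

With probability tending to one, $\opt$ thus belongs to every estimated set $\xi_\ell(h)$, and $\widehat\pi_m$ has estimated first outcome at least that of $\opt$. Consistency and separation give $P(|F_{\widehat\pi_m}-F_{\opt}|^2\mid H^1=h)\to_p0$. By bounded convergence, $\E P|F_{\widehat\pi_m}-F_{\opt}|^2\to0$.

The efficient score of $\pi$ is
\[
F_\pi-\sum_k\{P(F_\pi\mid H^k,A^k)-P(F_\pi\mid H^k)\},
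\]
a fixed bounded linear function of $F_\pi\in L^2(P)$. So the efficient scores converge as well. Replacing the true $Q$-functions by their bounded, uniformly consistent estimators changes the score by $o(1)$ in mean square. Positive definiteness of $\Sigma$ is (A3). \qed

\subsection{Proof of Theorem \ref{main}(i)}
\emph{The first update.} Define
\[
\mathcal E_0=\{S_0\succeq\lambda I/2\}\in\mathcal F_{t_0},\qquad
\mathcal E=\mathcal E_0\cap\{S_1\succeq\lambda I/2,\ \|g_0\|_1\le4/3\}\in\mathcal F_{t_1}.
\]
Apply Lemma \ref{cov} conditionally to $f_0$ on blocks $0$ and $1$, and to $f_1$ on block $1$. Since $\Cov_0(g_0)=I$, the first two applications give $\|g_0\|_1\le1+(\Delta+\Delta')\|S_0^{-1/2}\|$. Chebyshev's inequality now yields $\Pr(\mathcal E^c)\le\kappa_n+c/(\eta n)$.

Work on $\mathcal E$. Because $t_1\le0.3n$, we have $\|U_1\|_1\le0.4n$ and $r_1\ge0.7n$. The decomposition $\Cov_1(U_1)=BS_1B^\T+r_1^2\Omega$ shows that $\|BS_1^{1/2}\|\le0.4n$ and $r_1^2\|\Omega\|\le0.16n^2$. Thus $s=1$, and
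\[
CS_1^{1/2}=BS_1^{1/2}+r_1(I-\Omega)^{1/2}
\]
has all singular values between $(\sqrt{0.33}-0.4)n>0.17n$ and $1.4n$. Step $1$ is therefore accepted. As $\prod_{j\ge2}(1\pm j^{-2})$ is finite and positive, (R3) gives
\begin{equation}\label{Cb}
\|C_j\|\lesssim n,\qquad\|C_j^{-1}\|\lesssim1/n\qquad(0\le j\le J).
\end{equation}
This proves the claims about $M$ and $\widehat\Sigma$.

\emph{Bounded increments.} For $i<J$, (\ref{inv}) gives $U_{i+1}/r_{i+1}=U_i/r_i+(1/r_{i+1}-1/r_i)C_i\psi_i$. Hence, for $j\le J$,
\begin{equation}\label{U}
U_j=\sum_{i<j}a_{ij}C_i\psi_i,\qquad a_{ij}=r_j(1/r_{i+1}-1/r_i)\ge0,\qquad\sum_{i<j}a_{ij}\le1 .
\end{equation}
On $\mathcal E$ it follows that $\sup|U_j|\lesssim n$, and then from (\ref{inv}) that $\sup|g_j|\lesssim2^j\lesssim\eta\sqrt n$. For $U_1$ and $g_0$, these bounds already hold on $\mathcal E_0$.

\emph{Conditional covariances.} The function $(U_j/n,f_j)$ is determined by $\mathcal F_{m_j}$. It is bounded on an $\mathcal F_{m_j}$-measurable event containing $\mathcal E$: the whole space for $j=0$, $\mathcal E_0$ for $j=1$, and $\mathcal E$ for $j\ge2$. Apply Lemma \ref{cov} on block $j$ on that event, and set $\Delta_j=0$ off it. Then $\E\Delta_j^2\lesssim2^j/(\eta n)$.

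If step $j$ is accepted, then on $\mathcal E$ the function $g_j=(C_jf_j-U_j)/r_j$ is the image of $(U_j/n,f_j)$ under a matrix of norm $\lesssim2^j$. This matrix depends on block $j$, but Lemma \ref{cov} is uniform over linear combinations. Since $\Cov_j(g_j)=s_j^2I$,
\[
\|\Cov(g_j)-s_j^2I\|\lesssim s_j2^j\Delta_j+4^j\Delta_j^2 .
\]
By (R2), $s_j^2\lesssim1+\eta2^j$. An accepted $g_j$ is used for at most $r_j$ subjects. Therefore, by (\ref{sched}) and $\eta\ge n^{-1/4}$,
\begin{equation}\label{var}
\E\Big[1_{\mathcal E}\sum_{j=0}^J\frac{n_j}{r_0}\|\Cov(g_j)-s_j^2I\|\Big]
\lesssim\sum_{j=0}^J\bigg\{\Big(\frac{2^j}{\eta n}\Big)^{1/2}+\frac{2^j}{\sqrt n}+\frac{4^j}{\eta n}\bigg\}\lesssim\eta .
\end{equation}
Also, (R2) at the last accepted step gives
\begin{equation}\label{budget}
0\le\sum_{j=0}^Jn_j(s_j^2-1)\le\eta n .
\end{equation}

\emph{Conclusion.} Multiply the summands in (\ref{pivot}) by $1_{\mathcal E_0}$ for $j=0$ and by $1_{\mathcal E}$ for $j\ge1$. Including the factor $r_0^{-1/2}$, they are martingale differences bounded by $c\eta$, and their sum is $Z$ on $\mathcal E$. By (\ref{var}) and (\ref{budget}), $\E(1_{\mathcal E}\|\Psi-I\|)\lesssim\eta$. Apply Lemma \ref{clt} with $\theta=\eta^{1/2}$ and $\upsilon=\eta^{1/5}$, and use Markov's inequality for its last term. \qed

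\subsection{Proofs of Theorem \ref{main}(ii), (iii) and Corollary \ref{full}}
Assume the conditions of Theorem \ref{main}(ii). Then $\Pr(\mathcal E)\to1$ and $J\to\infty$. Put $\gamma_j=\E P|f_j-f_{j-1}|^2$.

\begin{lem}\label{accept}
Let $1\le J'\le J$. If $J'$ is fixed, or if $\Gamma'=\sum_{j=2}^{J'}2^j\gamma_j=o(\eta)$, then steps $1,\ldots,J'$ are all accepted with probability tending to one.
\end{lem}
\begin{proof}
Define $x_0=0$ and
\[
x_j=\sum_{l=1}^j2^l\|f_l-f_{l-1}\|_j,\qquad z=\max_{0\le j\le J'}\|S_j-\Sigma\| .
\]
Work on $\mathcal E\cap\{z\le\lambda\}$, and suppose that all steps before $j\le J'$ were accepted. Let $B_j^*=\sum_{i<j}a_{ij}C_i$. By (\ref{Cb}), $a_{ij}\|C_i\|\lesssim r_j2^i$, so (\ref{U}) gives
\[
\|U_j-B_j^*f_j\|_j\lesssim r_j\sum_{i<j}2^i\|f_i-f_j\|_j\lesssim r_jx_j .
\]
By least squares, $\Cov_j(U_j-B_j^*f_j)=(B-B_j^*)S_j(B-B_j^*)^\T+r_j^2\Omega$. Hence $\|B-B_j^*\|\lesssim r_jx_j$ and $\|\Omega\|\le c_1x_j^2$ for a constant $c_1$.

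Considering $\|\Omega\|\le1$ and $\|\Omega\|>1$ separately shows that $\|(s^2I-\Omega)^{1/2}-I\|\le\|\Omega\|^{1/2}$. For $R_j=(C-B_j^*)/r_j$, we obtain from (\ref{prop})
\begin{equation}\label{R}
\|R_j-S_j^{-1/2}\|\lesssim x_j,\qquad s^2-1\le(c_1x_j^2-1)_+ .
\end{equation}
Set $B_0^*=0$ and $R_0=S_0^{-1/2}$. The definition of $a_{ij}$ gives $B_j^*=C_{j-1}-r_jR_{j-1}$, so
\begin{equation}\label{dC}
C-C_{j-1}=r_j(R_j-R_{j-1}),\qquad\|C_{j-1}^{-1}C-I\|\lesssim2^{-j}(x_j+x_{j-1}+z).
\end{equation}
The sequence $j^22^{-j/2}$ is bounded. By induction, (R1)--(R3) therefore hold at every step up to $J'$ once the four quantities
\[
z,\qquad\sum_{j\le J'}2^{-j}x_j^2,\qquad\frac1\eta\sum_{j\le J'}2^{-j}(c_1x_j^2-1)_+,\qquad\max_{2\le j\le J'}j^2\,\Pn^{(j)}|f_j-f_{j-1}|
\]
are below a small constant. We show that each is $o_P(1)$.

For fixed $J'$, this follows from (B2) and Lemma \ref{cov}. In particular, each $x_j\to_p0$, so the third quantity is zero with probability tending to one.

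Now let $\Gamma'=o(\eta)$, and write $x_j=2\|f_1-f_0\|_j+x_j'$ for $j\ge1$. For $l\le j$, block $j$ is independent of $f_l-f_{l-1}$, so $\E\|f_l-f_{l-1}\|_j^2\le\gamma_l$. Minkowski's inequality and Young's convolution inequality give
\[
\sum_{j\le J'}2^{-j}\E(x_j')^2\le\sum_{j\le J'}\Big\{\sum_{l=2}^j2^{-(j-l)/2}(2^l\gamma_l)^{1/2}\Big\}^2\lesssim\Gamma' .
\]
By (B2), Lemma \ref{cov} and (\ref{sched}), $\max_j\|f_1-f_0\|_j\to_p0$. With probability tending to one, then, $(c_1x_j^2-1)_+\le2c_1(x_j')^2$ for all $j$. This controls the second and third quantities.

Next, $\sum_{l=2}^{J'}\E\|f_l-f_{l-1}\|_P\lesssim\sqrt{\Gamma'}$, so $\max_{j\le J'}\|f_j-\varphi_\infty\|_P\to_p0$. Lemma \ref{cov} and (\ref{sched}) then give $z\to_p0$. Finally, the fourth quantity has second moment at most $\sum_{j=2}^{J'}j^4\gamma_j\lesssim\Gamma'$.
\end{proof}

\emph{Proof of Theorem \ref{main}(ii).} Fix $J'$. By Lemma \ref{accept}, $M\ge m_{J'}$ with probability tending to one. Since $J'$ is arbitrary, $M/n\to_p1$.

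For $j\le J'$, (\ref{R}), (\ref{dC}) and $r_0/n\to1$ show that $R_j-\Sigma^{-1/2}$ and $C_j/n-\Sigma^{-1/2}$ are $o_P(1)$. When these steps are accepted, (\ref{inv}) and (\ref{U}) give
\[
g_j=R_jf_j-\sum_{i<j}(a_{ij}/r_j)C_i(f_i-f_j).
\]
Hence $\|g_j-\Sigma^{-1/2}\varphi_\infty\|_P\to_p0$ for $j\le J'$.

Later steps are controlled by (R3). On $\mathcal E$, it gives $\|C_J-C_{J'}\|\lesssim n/J'$ and
\[
P|\psi_J-\psi_{J'}|\le\sum_{j=J'+1}^J\Big[j^{-2}+\big|(\Pn^{(j)}-P)|f_j-\psi_{j-1}|\big|\Big]\le1/J'+O_P(n^{-1/4}).
\]
Here we used (\ref{sched}) and the fact that $f_j-\psi_{j-1}$ is determined by $\mathcal F_{m_j}$. Letting $J'$ increase shows that $C_J/n-\Sigma^{-1/2}$, $\widehat\Sigma-\Sigma$ and $P|\varphi_M-\varphi_\infty|$ are all $o_P(1)$.

Consider the difference between the martingale in the proof of (i) and
\[
r_0^{-1/2}\Sigma^{-1/2}\sum_{i>t_0}\{\varphi_\infty(\mathcal T_i)-P\varphi_\infty\}.
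\]
The terms with $j\le J'$ contribute $o_P(1)$ to the trace of its total conditional covariance. By (\ref{var}) and (\ref{budget}), the remaining terms contribute at most $c2^{-J'}+O_P(\eta)$ on $\mathcal E$. As $J'$ is arbitrary, this trace tends to zero in probability. Stopping the martingale just before the trace exceeds a small constant, and applying Chebyshev's inequality, shows that the difference is $o_P(1)$. Since $t_0/n\to0$,
\[
Z=\sqrt n\,\Sigma^{-1/2}(\Pn_n-P)\varphi_\infty+o_P(1).
\]
Multiplying by $r_0^{1/2}C_J^{-1}$ proves (\ref{eff}). \qed

\medskip
\emph{Proof of Theorem \ref{main}(iii).} We have $\gamma_j\le4\varepsilon_n$ for $j\ge2$. Given any $\omega_n\to\infty$, let $J'$ be the largest $j\in\{1,\ldots,J\}$ with $2^j\varepsilon_n\le\eta/\omega_n$, or $J'=1$ if there is none. Then $\Gamma'=o(\eta)$. By Lemma \ref{accept}, with probability tending to one,
\[
n-M\le k_{J'}\lesssim(\omega_nn\varepsilon_n+\sqrt n)/\eta .
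\]
Since $\omega_n$ may diverge arbitrarily slowly, the claim follows. \qed

\medskip
\emph{Proof of Corollary \ref{full}.} Note that $J\le J_*$ and $\gamma_j\le e_j$. Lemma \ref{accept} gives $\Pr(M=m_J)\to1$. Moreover,
\[
\E|V(\widehat\pi_n)-V(\widehat\pi_{m_J})|\le\sum_{j>J}e_j\le2^{-J}\Gamma_n\lesssim\frac{\Gamma_n}{\eta\sqrt n}=o(n^{-1/2}).\qed
\]

\subsection{Proof of Theorem \ref{lower}}
\emph{The trials.} Let $X_0$ be uniform on $(0,1)$, and let $A$ be an independent fair $\{0,1\}$ variable. Put
\[
Y=\big(-A,\ A(1-X_0)\big)+\epsilon,
\]
where $\epsilon$ is independent noise, uniform on $\{-1,1\}^2$. Use absolute differences and thresholds $(\delta_1,\delta_2)=(2,1)$. Both treatments are within both thresholds, so $\opt\equiv0$ and $\varphi_\infty=2(1-A)Y$. This score has mean zero and covariance $2I$. Separation holds with $b=1$. For $t<1$, the regret of any regime on a given outcome is within $t$ of its threshold with probability at most $t$, which is the margin condition.

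Divide $(0,\varepsilon/300)$ into intervals $\mathcal I_j$ of lengths $\mu_j=\varepsilon_j/300$, and set
\[
a_j=\min\{1,(k_j'\mu_j)^{-1/2}\}/32 .
\]
The baseline covariate also contains a binary array $(X_{u,l}:u\ge0,\ l\ge1)$, which can be coded as one real number. Given $X_0\in\mathcal I_j$, its entries are independent of each other and of $(A,\epsilon)$, with success probabilities $\theta_{j,u,l}\in\{1/2-a_j,1/2+a_j\}$. Outside these intervals the array is zero. The family $\mathcal P$ is indexed by $\theta$.

\emph{The learner.} Let $N_j$ be the number of the first $n-k_j'$ subjects with $X_0\in\mathcal I_j$. Let $l_j$ be the first $l$ for which $X_{N_j,l}=0$ for all of these subjects; it exists almost surely. From sample size $n-k_j'$ onward, \emph{flag} the covariate values with $X_0\in\mathcal I_j$ and $X_{N_j,l_j}=1$.

Let $\widehat Q_m=Q$, except that at flagged values the estimated second outcome under treatment $1$ is $1+X_0$. The error is at most $2X_0\le\varepsilon$. At a flagged value, treatment $0$ has estimated regret above $\delta_2$, so the plug-in regime recommends treatment $1$. Elsewhere it recommends treatment $0$. All scores are bounded by $8$, and two scores differ only where the flags differ. Since $16^2+16<300$, parts (i) and (ii) follow. Also,
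\[
V_1(\widehat\pi_n)=-\sum_j\mu_j\vartheta_j,\qquad\vartheta_j=\theta_{j,N_j,l_j}.
\]

\emph{The prior.} Draw the $\theta_{j,u,l}$ independently, giving each of the two possible values $t$ probability proportional to $(1-t)^{-u}$. Condition on all observed values of $(X_0,A,Y)$ and, for each $j$, on the arrays of the first $N_j$ subjects in $\mathcal I_j$. This fixes every $l_j$, and the parameters remain independent.

The likelihood of the selected coordinate is $(1-t)^{N_j}$, which cancels its prior weight. Hence the $\vartheta_j$ are independent and uniform on their two values. The only further information about $\vartheta_j$ consists of $N_j'$ Bernoulli$(\vartheta_j)$ observations, where $N_j'$ counts the last $k_j'$ subjects with $X_0\in\mathcal I_j$.

\emph{The bound.} Put $v_j=\mu_ja_j$, and call $j$ \emph{good} if $N_j'\le16k_j'\mu_j$. By Markov's inequality, each $j$ is good with probability at least $15/16$. A second application shows that, with probability at least $7/8$,
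\begin{equation}\label{good}
\sum_{j\ \mathrm{good}}v_j^2\ge\frac12\sum_jv_j^2 .
\end{equation}
For good $j$, the Kullback--Leibler divergence between the two possible laws of the $N_j'$ observations is at most $4N_j'a_j^2/(1/4-a_j^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each law is thus an equal mixture of a common law and a residual law. Generate the observations using independent fair coins $\omega_j\in\{0,1\}$, with $\omega_j=1$ selecting the common law.

Reveal the coins to the statistician, along with every $\vartheta_j$ except those for which $j$ is good and $\omega_j=1$. Given the data and this extra information, $V_1(\widehat\pi_n)$ is a known quantity plus
\[
\Xi=\sum_{j\ \mathrm{good}}\omega_j\sigma_jv_j,
\]
where the $\sigma_j$ are independent fair signs. By symmetry, any estimator has error at least $t$ with conditional probability at least half that of $\{|\Xi|\ge t\}$.

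Averaging over the coins and signs gives $\E\Xi^2=\frac12\sum_{j\ \mathrm{good}}v_j^2$ and $\E\Xi^4\le3(\E\Xi^2)^2$. The Paley--Zygmund inequality yields
\[
\Pr(\Xi^2\ge\E\Xi^2/8)\ge(7/8)^2/3>1/4 .
\]
Together with (\ref{good}), this shows that the error is at least $(\sum_jv_j^2/32)^{1/2}$ with probability at least $7/64>1/10$ under the prior, and hence under some $P\in\mathcal P$. Finally, $v_j^2=\min(\mu_j^2,\mu_j/k_j')/1024$, which proves (iii). \qed

\subsection{Proof of Corollary \ref{sharp}}
For sufficiency in (ii), put $\overline\Gamma_n=\sum_j2^j\varepsilon_{n,j}$ and apply Corollary \ref{full} with $\eta=\max(n^{-1/4},\overline\Gamma_n^{1/2})$. For (i), freeze the learner at sample size $n-k$. Then $e_j=0$ unless $k_{j-1}>k$, so $\Gamma_n\lesssim n\varepsilon_n/(k+\sqrt n)$, and the same argument applies.

For necessity, note that $\varphi_\infty$ and $P\varphi_\infty$ are known in Theorem \ref{lower}. Subtracting $(\Pn_n-P)\varphi_\infty$ from an efficient estimator would give an estimator with error $o_P(n^{-1/2})$ along every sequence from $\mathcal P$. Hence
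\[
n\sum_j\min(\varepsilon_j^2,\varepsilon_j/k_j')\to0
\]
is necessary. For (i), use a single term with $k_1'=k$ and $\varepsilon_1=\varepsilon_n$, so that $\widehat\pi_n=\widehat\pi_{n-k}$. The displayed condition is then equivalent to $n\varepsilon_n/(k+\sqrt n)\to0$.

For (ii), take $k_j'=k_j$ for $2\le j\le J_*$ and $k_{J_*+1}'=0$, omitting any $j$ with $\varepsilon_{n,j}=0$. With $y_j=2^j\varepsilon_{n,j}$, the displayed condition implies
\[
\sum_j\min(4^{J_*-j}y_j^2,\ y_j)\to0 .
\]
Over the indices where the minimum is $y_j$, the sum of the $y_j$ tends to zero. Over the other indices, the Cauchy--Schwarz inequality gives $\sum y_j\lesssim(\sum4^{J_*-j}y_j^2)^{1/2}\to0$. Thus $\sum_jy_j\to0$. \qed

\begin{thebibliography}{99}
\bibitem{bayle} Bayle, P., A. Bayle, L. Janson, and L. Mackey (2020). Cross-validation confidence intervals for test error. \emph{Advances in Neural Information Processing Systems 33}.
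\bibitem{br} Bhattacharya, R. N. and R. Ranga Rao (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.
\bibitem{duke} Duke, K., E. B. Laber, M. Davidian, M. Newcomb, and B. Mustanski (2024). Optimal treatment strategies for prioritized outcomes. arXiv:2407.05537.
\bibitem{dv} Dvoretzky, A. (1972). Asymptotic normality for sums of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium 2}, 513--535.
\bibitem{elder} Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.
\bibitem{fava1} Fava, B. (2025). Training and testing with multiple splits: A central limit theorem for split-sample estimators. arXiv:2511.04957.
\bibitem{fava2} Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.
\bibitem{fisher} Fisher, L. D. (1998). Self-designing clinical trials. \emph{Statistics in Medicine 17}, 1551--1562.
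\bibitem{gastpar} Gastpar, M., I. Nachum, J. Shafer, and T. Weinberger (2023). Fantastic generalization measures are nowhere to be found. arXiv:2309.13658.
\bibitem{hadad} Hadad, V., D. A. Hirshberg, R. Zhan, S. Wager, and S. Athey (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{Proceedings of the National Academy of Sciences 118}(15).
\bibitem{hubbard} Hubbard, A. E., S. Kherad-Pajouh, and M. J. van der Laan (2016). Statistical inference for data adaptive target parameters. \emph{International Journal of Biostatistics 12}(1), 3--19.
\bibitem{jia} Jia, Z., K. Imai, and M. L. Li (2024). Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031. First circulated as: The cram method for efficient simultaneous learning and evaluation.
\bibitem{li} Li, Z., H. Nassif, and A. Luedtke (2024). Estimation of subsidiary performance metrics under optimal policies. arXiv:2401.04265.
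\bibitem{lvdl} Luedtke, A. R. and M. J. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics 44}(2), 713--742.
\bibitem{luo} Luo, Y. and R. F. Barber (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
\bibitem{tsiatis} Tsiatis, A. A., M. Davidian, S. T. Holloway, and E. B. Laber (2020). \emph{Dynamic Treatment Regimes: Statistical Methods for Precision Medicine}. CRC Press.
\bibitem{white} Whitehouse, J., E. Brunskill, and V. Syrgkanis (2026). Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.
\end{thebibliography}
\end{document}
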